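\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\veps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\as}{\qquad\text{a.s.}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Wasserstein rates in the almost sure CLT]{On the exact Wasserstein rates in the almost sure central limit theorem for ARX processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the speed of convergence, in every Wasserstein distance of even order, in the almost sure central limit theorem for the least squares estimator of a causal and controllable ARX$(p,q)$ process in adaptive tracking. The noise has a bounded conditional moment of order $>2$, and the reference trajectory has energy $O(n^b)$ with $b<1$. For the standardized errors, $\log n$ times the squared quadratic distance converges in law if $p+q=1$. It is equivalent to $4\log\log\log n$ in probability if $p+q=2$, and almost surely to $4\log\log n$ if $p+q=3$ and to $(\log\log n)^3/6$ if $p+q=4$. In all other cases, we prove matching lower and upper bounds in probability. These results rest on sharp Wasserstein asymptotics for the occupation measure of the Ornstein--Uhlenbeck process. An example shows that no rate holds when the energy is only $o(n)$.
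\end{abstract}

\maketitle

\section{INTRODUCTION}

Brosamler \cite{Bros} and Schatte \cite{Sch} discovered that a single path of a random walk reveals the Gaussian law, once its normalized values are averaged with logarithmic weights. This is the almost sure central limit theorem (ASCLT), see also \cite{LP}. The convergence of even moments in the ASCLT for vector martingales was obtained in \cite{BCF}. Bercu and Vazquez \cite{BV} proved both the ASCLT and the convergence of its moments of order $2m$ for the least squares estimator of a controllable ARX$(p,q)$ process in adaptive tracking. Together, their two results say exactly that the logarithmic empirical measure of the errors converges in the Wasserstein distance $W_{2m}$. They give no speed.

For one test function, the fluctuations in the ASCLT have order $(\log n)^{-1/2}$, see Cs\"org\H{o} and Horv\'ath \cite{CH} and Cha\^abane \cite{Ch}. The Wasserstein distance leads instead to the occupation measure of the Ornstein--Uhlenbeck process. For diffusions on compact manifolds, the quadratic distance was studied by Wang and Zhu \cite{WZ}, and by Trevisan, Wang and Zhu \cite{TWZ} in dimension four. On noncompact spaces, Wang \cite{Wang} gave upper and lower bounds which, for the Ornstein--Uhlenbeck process, match only in dimension one. Upper bounds for more general diffusions are in \cite{ChP}. For independent Gaussian samples, the tails are known to produce additional logarithms \cite{Led,Tal,BF,CPi,CGPT}. We know of no earlier determination of the order of $W_2$ for the Ornstein--Uhlenbeck process, or for an ASCLT, in dimension at least two.

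Our purpose is to find how far the two results of \cite{BV} can be made quantitative. Assuming that the energy of the reference trajectory is $O(n^b)$ with $b<1$, we obtain the exact order in probability of $W_{2m}$ for all $m$, $p$ and $q$. The rate $(\log n)^{-1/2}$ turns out to hold in only one case, namely $m=1$ and $p+q=1$. For $m=1$ and $p+q\leq 4$, we also find the constants. Under the sole assumptions of \cite{BV}, the convergence can be arbitrarily slow.

Several ideas are borrowed. The reduction to the Ornstein--Uhlenbeck process goes back to \cite{Bros,LP}. The linearization of $W_2$ by a negative Sobolev norm follows Ambrosio, Stra and Trevisan \cite{AST}, and the truncation of the Gaussian tails follows Ledoux \cite{Led}. We also use a dyadic comparison in the manner of \cite{GT}, and concentration of Wasserstein distances as in \cite{Goz}. The constants come from two nested histograms. The finer one is close to the occupation measure, the coarser one has an almost constant density, and a trace inequality shows that their difference is negligible.

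Section \ref{S2} describes the model and Section \ref{S3} contains the results. Two examples are discussed in Section \ref{S4}, and Section \ref{S5} concludes. Appendix A treats the Ornstein--Uhlenbeck process, and Appendix B transfers its behavior to the estimator.

\section{ARX processes}\label{S2}

Let $p\geq1$, $q\geq0$ and $d=p+q$. The output $X_n$, the input $U_n$ and the noise $\veps_n$ are related, for $n\geq 0$, by
\begin{equation}\label{MOD}
X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1},
\end{equation}
where $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$ is unknown and
$$\Phi_n=(X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q})^T.$$
Put $A(z)=1-\sum_{i=1}^pa_iz^i$ and $B(z)=1+\sum_{j=1}^qb_jz^j$. The process is \emph{causal} if $B$ has no zero in the closed unit disk. It is \emph{controllable} if $A-1$ and $B$ are coprime, it being understood that $\deg A=p$ or $\deg B=q$. With $P=(A-1)/B$, define vectors $c_j\in\dR^d$ and a matrix $L$ by
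$$
\sum_{j\geq0}c_jz^j=\bigl(1,\dots,z^{p-1},P(z),\dots,z^{q-1}P(z)\bigr)^T,
\qquad L=\sum_{j\geq0}c_jc_j^T.
$$
This is the matrix $L$ of \cite{BV}. Causality makes $c_j$ decay geometrically, and controllability makes $L$ positive definite.

The noise is adapted to a filtration $(\cF_n)$. For some $\sigma^2>0$ and $a>2$, it satisfies almost surely
\begin{equation}\label{NOISE}
\dE[\veps_{n+1}|\cF_n]=0,\quad \dE[\veps_{n+1}^2|\cF_n]=\sigma^2,\quad
\sup_n\dE[|\veps_{n+1}|^a|\cF_n]<\infty.
\end{equation}
The least squares estimator and the control of \AA str\"om and Wittenmark \cite{AW} are
$$
\widehat\theta_{n+1}=\widehat\theta_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\widehat\theta_n^{\,T}\Phi_n\bigr),
\qquad U_n=x_{n+1}-\widehat\theta_n^{\,T}\Phi_n,
$$
where $S_n=I_d+\sum_{k=0}^n\Phi_k\Phi_k^T$ and $(x_n)$ is a predictable reference trajectory. Thus $X_{n+1}=x_{n+1}+\pi_n+\veps_{n+1}$ with $\pi_n=(\theta-\widehat\theta_n)^T\Phi_n$. Our theorems require that, for some $0<b<1$,
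\begin{equation}\label{REF}
\sum_{k=1}^nx_k^2=O(n^b)\as
\end{equation}
This includes the regulation problem $x_n=0$.

The standardized errors and their logarithmic empirical measure are
$$
\xi_k=\sqrt k\,L^{1/2}(\widehat\theta_k-\theta),\qquad
\nu_n=\frac1{H_n}\sum_{k=1}^n\frac1k\,\delta_{\xi_k},\qquad H_n=\sum_{k=1}^n\frac1k.
$$
For two measures of equal finite mass, $W_r^r$ is the infimum of $\int|x-y|^r$ over their couplings. Let $\gamma$ be the $\cN_d(0,I_d)$ distribution and, for an integer $m\geq1$,
$$
D_n(m)=W_{2m}^{2m}(\nu_n,\gamma).
$$
Theorem 3.1 and Corollary 3.1 of \cite{BV} amount to $D_n(m)\to0$ a.s., when $a>2m$ and $\sum_{k\leq n}x_k^2=o(n)$.

\section{MAIN RESULTS}\label{S3}

We begin with the quadratic distance and at most four parameters.

\begin{thm}\label{T1}
Consider a causal and controllable ARX$(p,q)$ process satisfying \eqref{NOISE} and \eqref{REF}. If $p+q=1$, then
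\begin{equation}\label{R1}
(\log n)D_n(1)\xrightarrow{\ \mathcal L\ }4\sum_{k=1}^\infty\frac{Z_k^2}{k^2},
\qquad
\limsup_{n\to\infty}\frac{(\log n)D_n(1)}{\log\log\log n}=8\quad\text{a.s.}
\end{equation}
where the $Z_k$ are independent $\cN(0,1)$ variables. If $p+q=2$, then
\begin{equation}\label{R2}
\frac{(\log n)D_n(1)}{\log\log\log n}\xrightarrow{\ \dP\ }4,
\qquad
8\leq\limsup_{n\to\infty}\frac{(\log n)D_n(1)}{\log\log\log n}\leq24\quad\text{a.s.}
\end{equation}
If $p+q=3$, then
\begin{equation}\label{R3}
\lim_{n\to\infty}\frac{(\log n)D_n(1)}{\log\log n}=4\as
\end{equation}
If $p+q=4$, then
\begin{equation}\label{R4}
\lim_{n\to\infty}\frac{(\log n)D_n(1)}{(\log\log n)^3}=\frac16\as
\end{equation}
\end{thm}

\begin{rem}
The constants depend neither on $\theta$ nor on the noise. The second part of \eqref{R2} shows that the first part cannot hold almost surely.
\end{rem}

The next theorem covers all the remaining cases. We write $Z_n\asymp_{\dP}v_n$ when $Z_n/v_n$ and $v_n/Z_n$ are both bounded in probability.

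\begin{thm}\label{T2}
Consider a causal and controllable ARX$(p,q)$ process satisfying \eqref{NOISE} and \eqref{REF}. If $m\geq2$ or $p+q\geq5$, then
\begin{equation}\label{R5}
D_n(m)\asymp_{\dP}
\begin{cases}
(\log\log n)^{p+q-m-2}/\log n&\text{if }p+q<2m+2,\\[2pt]
(\log\log n)^{m+1}/\log n&\text{if }p+q=2m+2,\\[2pt]
(\log n)^{-2m/(p+q-2)}&\text{if }p+q>2m+2.
\end{cases}
\end{equation}
\end{thm}

\begin{rem}
One noise moment of order $a>2$ suffices for every $m$. In the first regime, the cost comes from the edge of the region visited by the errors. In the third, it comes from the holes which they leave in the bulk.
\end{rem}

\begin{rem}
The model enters only through the approximation \eqref{SIP}. Hence both theorems also hold, with $d$ in place of $p+q$, in the classical ASCLT for sums of independent and identically distributed centered vectors of $\dR^d$ with identity covariance and a moment of order $>2$.
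\end{rem}

\section{Examples}\label{S4}

The process simulated in \cite{BV} is an ARX$(2,2)$ process with Gaussian noise and zero reference. The quantity behind Table 1 there is, up to the factor $H_n/\log n$, the second moment of $\nu_n$. By \eqref{VAR} and \eqref{CLOSE} below, its error is $O_{\dP}((\log n)^{-1/2})$. The measure itself converges more slowly, since \eqref{R4} gives
$$
W_2(\nu_n,\gamma)\sim\frac{(\log\log n)^{3/2}}{\sqrt{6\log n}}\as
$$
Moreover, \eqref{R5} gives $W_4(\nu_n,\gamma)\asymp_{\dP}(\log n)^{-1/4}$.

Our second example shows that $O(n^b)$ cannot be replaced by $o(n)$ in \eqref{REF}.

\begin{prop}\label{P1}
Let $p=1$, $q=0$, and let the $\veps_n$ be independent $\cN(0,1)$ variables. For every positive sequence $v_n\to0$, there is a deterministic reference trajectory $x_n\to0$ such that $\limsup_n W_2(\nu_n,\gamma)/v_n=\infty$ a.s.
\end{prop}

\section{Conclusion}\label{S5}

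Under \eqref{NOISE} and \eqref{REF}, the ASCLT for the least squares estimator of a causal and controllable ARX process has a speed in each distance $W_{2m}$, whose order depends only on $m$ and on the number of parameters. We have not determined the upper limit in \eqref{R2}, nor whether the normalized costs in Theorem \ref{T2} converge.

\section*{Appendix A\\ On the occupation measure of the Ornstein--Uhlenbeck process}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{thm}{0}\setcounter{lem}{0}

Let $(Y_t)$ be the stationary solution in $\dR^d$ of $dY_t=-Y_t\,dt+\sqrt2\,d\sB_t$, where $\sB$ is a standard Brownian motion, and let $\mu_T=T^{-1}\int_0^T\delta_{Y_t}dt$. For $d=1,2,3,4$ respectively, put
$$
\Lambda=\Lambda(T)=\frac{\pi^2}6,\qquad\log\log T,\qquad\log T,\qquad\frac{(\log T)^3}{24}.
$$

\begin{thm}\label{TA1}
Let $d\leq4$ and $F_T=\sqrt T\,W_2(\mu_T,\gamma)$. Then $\dE F_T^2\sim2\Lambda$ as $T\to\infty$. Moreover, $F_T^2/\Lambda\to2$ in probability if $d=2$, and a.s. if $d=3,4$. If $d=1$, then $F_T^2$ converges in law to $2\sum_kZ_k^2/k^2$. Finally, $\limsup F_T^2/\log\log T$ is a.s. equal to $4$ if $d=1$, and a.s. belongs to $[4,12]$ if $d=2$.
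\end{thm}

\begin{thm}\label{TA2}
Let $r>2$, or let $r=2$ and $d\geq5$. Then $W_r^r(\mu_T,\gamma)\asymp_{\dP}w_r(T)$, where
$$
w_r(T)=
\begin{cases}
(\log T)^{d-2-r/2}/T&\text{if }d<r+2,\\
(\log T)^{d/2}/T&\text{if }d=r+2,\\
T^{-r/(d-2)}&\text{if }d>r+2.
\end{cases}
$$
The expectation of $W_r^r(\mu_T,\gamma)$ has the same order.
\end{thm}

\subsection*{Notation and tools}
In this appendix, $T$ is large, and the constants $c,C>0$, as well as those implied by $\asymp$, depend only on $d$ and $r$ unless otherwise stated. Let $\varphi$ be the density of $\gamma$, $\jx=(1+|x|^2)^{1/2}$ and $\cE(u)=\int|\nabla u|^2d\gamma$. The generator $\cA=\Delta-x\cdot\nabla$ has eigenvalues $0,-1,-2,\dots$ in $L^2(\gamma)$. Let $G$ be equal to $(-\cA)^{-1}$ on centered functions and to $0$ on constants, and put $\|f\|_{-1}^2=\langle f,Gf\rangle$. For centered $u\in L^2(\gamma)$,
\begin{equation}\label{VAR}
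\begin{gathered}
2(t-1)\|u\|_{-1}^2\leq\dE\Bigl(\int_0^tu(Y_s)ds\Bigr)^2\leq2t\|u\|_{-1}^2,\\
\dE\sup_{t'\leq t}\Bigl(\int_0^{t'}u(Y_s)ds\Bigr)^2\leq Ct\|u\|_{-1}^2.
\end{gathered}
\end{equation}
The first line follows from the spectral decomposition. The second is the Kipnis--Varadhan maximal inequality \cite[Lemma 2.4]{KLO}.

Let $R\sim\sqrt{2\log T}$ be the largest solution of $Te^{-R^2/2}=R^{d-2}$, and put
$$
V(x)=e^{(R^2-|x|^2)/2},\qquad\text{so that}\qquad T\varphi(x)\asymp R^{d-2}V(x).
$$
A \emph{cube of level} $j\geq0$ is a half-open cube of the grid $2^{-j}R^{-1}\mathbb Z^d$ contained in $\{|x|\leq2R\}$. On such a cube, $\varphi$ and $V$ vary by a bounded factor. The \emph{histogram} of $\mu_t$ on a finite partition is the function equal to $\mu_t(Q)/\gamma(Q)$ on each cell $Q$. We shall often use that $W_r^r$ is subadditive under sums of measures.

For $1<s\leq2$ and centered $u$, we have the Hardy inequality
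\begin{equation}\label{HARDY}
\int\jx^s|u|^sd\gamma\leq C\int|\nabla u|^sd\gamma.
\end{equation}
Indeed, integration by parts against the field $x\jx^{s-2}$ gives
$$\int(\jx^s-d-1)|u|^sd\gamma\leq s\int\jx^{s-1}|u|^{s-1}|\nabla u|\,d\gamma,$$
and one concludes by Young's inequality and the Gaussian Poincar\'e inequality in $L^s$.

Part (a) of the next lemma is due to Peyre \cite{Pey} and Ledoux \cite{Led}. The argument for the lower bound in (d) is Loeper's \cite{Loe}.

\begin{lem}\label{LT}
Let $r\geq2$ and $s=r/(r-1)$. The functions $f,f_0,f_1$ below are bounded and nonnegative.

\noindent{\rm(a)} Let $\omega$ be $\gamma$ or its restriction to a cube. If $f_0\geq1/2$ and $\int f_0d\omega=\int f_1d\omega$, then
$$
W_r(f_0\omega,f_1\omega)\leq2r\sup\Bigl\{\int u(f_1-f_0)d\omega:\ \|\nabla u\|_{L^s(\omega)}\leq1\Bigr\}.
$$
For $r=2$ and $\omega=\gamma$, the supremum is $\|f_1-f_0\|_{-1}$.

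\noindent{\rm(b)} If $\int fd\gamma=1$, then $W_r^r(f\gamma,\gamma)\leq C\int|f-1|^r\jx^{-r}d\gamma$.

\noindent{\rm(c)} If $Q$ is a cube of any level, with side $h$, and $\bar f$ is the $\gamma$-average of $f$ on $Q$, then $W_r^r(f\gamma|_Q,\bar f\gamma|_Q)\leq Ch^r\int_Q|f-1|^rd\gamma$.

\noindent{\rm(d)} If $\int fd\gamma=1$ and $|f-1|\leq\eta<1$, then
$$(1+\eta)^{-1}\|f\|_{-1}^2\leq W_2^2(f\gamma,\gamma)\leq(1-\eta)^{-1}\|f\|_{-1}^2.$$
\end{lem}

\begin{proof}
By the Hahn--Banach theorem, there is a field $v$, whose $L^r(\omega)$ norm is the supremum in (a), such that $\int u(f_1-f_0)d\omega=\int v\cdot\nabla u\,d\omega$ for all test functions $u$. The measures $f_t\omega$, where $f_t=f_1+(1-t)^r(f_0-f_1)$, solve the continuity equation with velocity $r(1-t)^{r-1}v/f_t$. Since $f_t\geq(1-t)^r/2$, this velocity has norm at most $2r\|v\|_{L^r(\omega)}$ in $L^r(f_t\omega)$. The Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS} bounds $W_r$ by the time integral of this norm, which proves (a).

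Part (b) follows from (a), \eqref{HARDY} and H\"older's inequality. If $\bar f\geq1/2$, part (c) follows from (a) and the Poincar\'e inequality on $Q$. If $\bar f<1/2$, any coupling costs at most $Ch^r\gamma(Q)$, while $\int_Q|f-1|^rd\gamma\geq2^{-r}\gamma(Q)$.

The upper bound in (d) is proved as (a), with the linear interpolation between $1$ and $f$. For the lower bound, let $\nabla\phi$ be the optimal map from $\gamma$ to $f\gamma$, and let $g_t\gamma$ be the image of $\gamma$ under $x\mapsto x_t=(1-t)x+t\nabla\phi(x)$. The change of variables formula \cite{McC} reads
$$g_t(x_t)\,\varphi(x_t)\det\bigl((1-t)I_d+t\nabla^2\phi(x)\bigr)=\varphi(x)\qquad\text{a.e.}$$
As $\varphi$ and $\det$ are log-concave, $g_t(x_t)\leq f(x_1)^t\leq1+\eta$. Hence, by the Cauchy--Schwarz inequality,
$$
\int u(f-1)d\gamma=\int_0^1\!\!\int\nabla u(x_t)\cdot(x_1-x)\,d\gamma\,dt
\leq\sqrt{(1+\eta)\cE(u)}\;W_2(f\gamma,\gamma).\qedhere
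$$
\end{proof}

Call $\tau$ \emph{admissible} for a Borel set $Q$ if $0<\gamma(Q)\leq\tau$ and $\int_Qu^2d\gamma\leq\tau\cE(u)$ for all centered $u$. We then write $n_Q=T\gamma(Q)/\tau$.

\begin{lem}\label{LB}
If $\tau$ is admissible for $Q$, then for $t\geq T$ and $z>0$,
\begin{equation}\label{BERN}
\dP\Bigl(\Bigl|\frac{\mu_t(Q)}{\gamma(Q)}-1\Bigr|>z\Bigr)\leq2\exp\Bigl(-\frac{n_Q}8\min(z,z^2)\Bigr).
\end{equation}
The value $\tau=1$ is always admissible, and $\tau=CR^{-2}$ is admissible if $Q\subset\{|x|\geq R/2\}$. For a cube of level $j$ with center $x$, one can choose $\tau$ so that
\begin{equation}\label{NQ}
n_Q\geq
\begin{cases}
cV(x)2^{-j(d-2)}&\text{if }d\geq3,\\
cV(x)2^{-j(d-1)}\jx/R&\text{if }d\leq2.
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
We use the Feynman--Kac method, as in \cite{Wu}. With $g=\gamma(Q)$,
$$
\frac1t\log\dE e^{\lambda t(\mu_t(Q)-g)}\leq\sup_{\|u\|_{L^2(\gamma)}=1}\Bigl\{\lambda\int(1_Q-g)u^2d\gamma-\cE(u)\Bigr\}.
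$$
Split $u$ into its mean and its centered part. The integral is then at most $2\sqrt{g\tau\cE(u)}+\tau\cE(u)$ in absolute value. So the supremum is at most $2\lambda^2g\tau$ when $|\lambda|\leq1/(2\tau)$. Chernoff's bound with $\lambda=\pm\min(z,1)/(4\tau)$ gives \eqref{BERN}.

The first two values of $\tau$ come from the Poincar\'e inequality and \eqref{HARDY}. Now let $Q$ be a cube of side $h=2^{-j}/R$. Let $Q^*\supset Q$ be the concentric cube of side $\ell=3/\jx$, on which $\varphi$ varies by a bounded factor. Put $\kappa=2$ if $d\geq3$ and $\kappa=1$ if $d\leq2$. H\"older's inequality, the Sobolev embedding $H^1(Q^*)\subset L^{2d/(d-\kappa)}(Q^*)$ and \eqref{HARDY} yield
$$
\int_Qu^2d\gamma\leq C(h/\ell)^\kappa\int_{Q^*}(u^2+\ell^2|\nabla u|^2)d\gamma\leq Ch^\kappa\jx^{\kappa-2}\cE(u).
$$
Thus $\tau=Ch^\kappa\jx^{\kappa-2}$ is admissible. Since $T\gamma(Q)\asymp V(x)R^{-2}2^{-jd}$, we obtain \eqref{NQ}.
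\end{proof}

\subsection*{Two nested partitions}
Let $d\leq4$. To define $\cP_+$, take the cubes of level $0$ which meet $\{|x|\leq R+1\}$. To define $\cP_-$, take those contained in $\{|x|\leq R-1\}$. In each case, the rest of $\dR^d$ forms a single outer cell. A selected cube with center $x$ is divided into cubes of the first level whose side is at most $h_\pm$, where
$$
\begin{array}{lll}
h_+=1/T,&h_-=R^{-2}&\text{if }d\leq3,\\[2pt]
h_+=R^{-2}\min(1,V(x)^{-1/2}),\quad&h_-=R^2V(x)^{-1/2}\quad&\text{if }d=4.
\end{array}
$$
Note that $V\geq e^{R-1/2}$ on $\{|x|\leq R-1\}$. All the resulting cubes therefore have side at most $R^{-2}$, and $\cP_+$ refines $\cP_-$. Let $\Pi_\pm$ be the conditional expectation given $\cP_\pm$ in $L^2(\gamma)$. With $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm, put
$$
\Lambda_\pm=\|G^{1/2}\Pi_\pm G^{1/2}\|_{\HS}^2=\|\Pi_\pm G\Pi_\pm\|_{\HS}^2.
$$
The product of two nonnegative operators has nonnegative trace. Since $\Pi_+\geq\Pi_-$, it follows that
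\begin{equation}\label{TRACE}
\|G^{1/2}(\Pi_+-\Pi_-)G^{1/2}\|_{\HS}^2\leq\Lambda_+-\Lambda_-.
\end{equation}

\begin{lem}\label{LH}
Both $\Lambda_+$ and $\Lambda_-$ are equivalent to $\Lambda$.
\end{lem}

\begin{proof}
If $d=1$, then $\|G\|_{\HS}^2=\pi^2/6$ and $\Pi_\pm$ tends strongly to the identity, which suffices. Let $2\leq d\leq4$ and $G_1=\int_0^1e^{t\cA}dt$. The operator $G-G_1$ has eigenvalues $-1$ and $e^{-k}/k$, with polynomial multiplicities, so it is Hilbert--Schmidt. Replacing $G$ by $G_1$ and discarding the outer cell thus changes $\sqrt{\Lambda_\pm}$ by $O(1)$.

By Mehler's formula, the kernel of $e^{t\cA}$ with respect to $\gamma$, multiplied by $\sqrt{\varphi(x)\varphi(y)}$, is
$$
k_t(x,y)=\frac{\exp\bigl(-\frac18\tanh(\frac t2)|x+y|^2-\frac18\coth(\frac t2)|x-y|^2\bigr)}{(2\pi(1-e^{-2t}))^{d/2}}.
$$
Let $g=\int_0^1k_t\,dt$ and fix one of the two partitions. Let $\bar g$ be the Lebesgue average of $g$ on each product of two of its cubes, and $0$ elsewhere. As $g>0$ and $\varphi$ varies by a factor $1+O(1/R)$ on each cube, it is enough to prove that $\iint\bar g^2dx\,dy\sim\Lambda$.

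Suppose that $d=2$ or $3$. By the semigroup property,
$$\int g(x,y)^2dy=\int_0^1\!\!\int_0^1k_{s+t}(x,x)\,ds\,dt.$$
This function of $x$ is bounded. Rescaling time by $|x|^2$ shows that it is equivalent to $\kappa_d|x|^{d-4}$ at infinity, where
$$
\kappa_d=\int_0^\infty t(4\pi t)^{-d/2}e^{-t/4}dt,\qquad\kappa_2=\frac1\pi,\qquad\kappa_3=\frac1{4\pi}.
$$
Its integral over $\{|x|\leq R+2\}$ is equivalent to $2\log R$ if $d=2$ and to $R^2/2$ if $d=3$, that is, to $\Lambda$. Jensen's inequality gives the upper bound.

For the lower bound, let $T$ and $|x|$ tend to infinity in any way with $|x|\leq R-2$. The cubes have sides $o(1/|x|)$. The same rescaling and Fatou's lemma give, for $z\neq0$,
$$
\liminf|x|^{2-d}\,\bar g\Bigl(x,x+\frac z{|x|}\Bigr)\geq\psi(z):=\int_0^\infty(4\pi t)^{-d/2}e^{-t/4-|z|^2/(4t)}dt.
$$
Since $\int\psi^2dz=\kappa_d$, Fatou's lemma again gives $\liminf|x|^{4-d}\int\bar g(x,y)^2dy\geq\kappa_d$. Integration in $x$ yields the lower bound.

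Suppose now that $d=4$. From $k_t(x,y)\leq Ct^{-2}e^{-|x-y|^2/(4t)}$ for $t\leq1$, we get $g(x,y)\leq C|x-y|^{-2}e^{-|x-y|^2/8}$. Rescaling time by $|x-y|^2$, we also get $g(x,y)\sim(4\pi^2|x-y|^2)^{-1}$, uniformly for $|x|\leq2R$ and $|x-y|\leq2R^{-2}$. Let $h(x)\leq R^{-2}$ be the side of the cube containing $x$. We have $h(x)\asymp h(y)$ when $|x-y|\leq1/R$. Moreover, the average of $|\cdot-y|^{-2}$ on a cube of side $h$ is at most $Ch^{-2}$. Consequently, for $x$ and $y$ outside the outer cell,
\begin{gather*}
\bar g(x,y)\leq C(|x-y|+h(x))^{-2}e^{-|x-y|^2/16},\\
\bar g(x,y)\sim(4\pi^2|x-y|^2)^{-1}\quad\text{uniformly for }Rh(x)\leq|x-y|\leq R^{-2}.
\end{gather*}
The unit sphere of $\dR^4$ has area $2\pi^2$. Hence, uniformly in $x$,
$$
\int\bar g(x,y)^2dy\leq\frac{1+o(1)}{8\pi^2}\log\frac1{h(x)}+O(\log R),
$$
with equality when $|x|\leq R-2$. For both partitions, $\log(1/h(x))=\frac14(R^2-|x|^2)_++O(\log R)$. We conclude that
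$$
\iint\bar g^2dx\,dy\sim\frac1{32\pi^2}\int_{|x|\leq R}(R^2-|x|^2)dx=\frac{R^6}{192}\sim\frac{(\log T)^3}{24}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{TA1}]
For $T\leq t\leq2T$, let $f_t^\pm$ be the histograms of $\mu_t$ on the partitions $\cP_\pm$ attached to $T$, and let $N_t=\sqrt t\,\|f_t^-\|_{-1}$.

\emph{Step 1. The fine histogram is close to $\mu_t$.}
Put $\chi(x)=\int|x-y|^2\gamma(dy\,|\,Q)$ for $x\in Q\in\cP_+$. Redistributing the mass within each cell gives
$$tW_2^2(\mu_t,f_t^+\gamma)\leq\int_0^{2T}\chi(Y_s)ds.$$
The right side has mean $2T\int\chi\,d\gamma$. The outer cell contributes at most $CT\int_{|x|>R+1}|x|^2d\gamma\leq CR^{2d-2}e^{-R}$. The cubes contribute $O(1/T)$ if $d\leq3$. They contribute $O(R^2)$ if $d=4$, because $Th_+^2\varphi\leq CR^{-2}$. In every case, the mean is $o(\Lambda)$.

\emph{Step 2. The coarse histogram is almost constant.}
Every cell of $\cP_-$ has $n_Q\geq cR^6$. This follows from \eqref{NQ} for the cubes in dimension four, and from $\tau=1$ and $V\geq e^{R-1/2}$ on $\{|x|\leq R-1\}$ in all other cases. Every cell also has $\gamma(Q)\geq T^{-C}$, so there are at most $T^C$ cells. Apply \eqref{BERN} with $z=1/R$ at the times $T(1+i/R)$, $0\leq i\leq\lceil R\rceil$. Since $t\mu_t(Q)$ is nondecreasing in $t$, the event
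$$\Omega_T=\bigl\{|f_t^--1|\leq3/R\ \text{ for all }t\in[T,2T]\bigr\}$$
satisfies $\dP(\Omega_T^c)\leq T^Ce^{-cR^4}$. This is smaller than any power of $1/T$.

\emph{Step 3. Linearization.}
Let $(e_i)$ be an orthonormal basis of centered eigenfunctions of $\cA$. Then
\begin{equation}\label{EXP}
t^2\|f_t^-\|_{-1}^2=\sum_i\Bigl(\int_0^t\Pi_-G^{1/2}e_i(Y_s)ds\Bigr)^2,
\qquad\sum_i\|\Pi_-G^{1/2}e_i\|_{-1}^2=\Lambda_-.
\end{equation}
The same expansion holds for $f_t^+-f_t^-$ with $\Pi_+-\Pi_-$. From \eqref{VAR}, \eqref{TRACE} and Lemma \ref{LH}, with suprema over $[T,2T]$,
$$
\dE N_T^2\sim2\Lambda,\qquad\dE\sup_tN_t^2\leq C\Lambda,\qquad\dE\sup_tt\|f_t^+-f_t^-\|_{-1}^2=o(\Lambda).
$$
On $\Omega_T$, parts (a) and (d) of Lemma \ref{LT} give
$$
|F_t-N_t|\leq\sqrt t\,W_2(\mu_t,f_t^+\gamma)+4\sqrt t\,\|f_t^+-f_t^-\|_{-1}+CR^{-1}N_t.
$$
On $\Omega_T^c$, we use $N_t\leq T^C$, $F_t^2\leq CT+2\int_0^{2T}|Y_s|^2ds$ and the Cauchy--Schwarz inequality. Altogether,
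\begin{equation}\label{LIN}
\dE\sup_{T\leq t\leq2T}|F_t-N_t|^2=o(\Lambda).
\end{equation}
In particular, $\dE F_T^2\sim2\Lambda$. Next, for $1<\lambda\leq2$ and $T\leq t\leq\lambda T$,
$$|N_t-N_T|\leq T^{-1/2}\|tf_t^--Tf_T^-\|_{-1}+(\lambda-1)N_T.$$
Applying \eqref{VAR} on $[T,\lambda T]$ and using \eqref{LIN}, we find
\begin{equation}\label{OSC}
\dE\sup_{T\leq t\leq\lambda T}|F_t-F_T|^2\leq\bigl(C(\lambda-1)+o(1)\bigr)\Lambda.
\end{equation}

\emph{Step 4. Concentration.}
Coupling two paths at equal times shows that each $F_t$ is a $1$-Lipschitz function of $Y\in L^2([0,2T];\dR^d)$. In this space, $Y$ is Gaussian with covariance kernel $e^{-|t-s|}I_d$, whose operator norm is at most $2$. Every $1$-Lipschitz function $F$ of $Y$ therefore satisfies
$$\operatorname{Var}F\leq2,\qquad\dP(F>\dE F+z)\leq e^{-z^2/4}.$$
For $d\geq2$, the variance bound gives $\dE F_T\sim\sqrt{2\Lambda}$ and $F_T^2/\Lambda\to2$ in probability.

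Now fix $\eta>0$ and apply the tail bound to $\sup_{T\leq t\leq\lambda T}|F_t-\dE F_T|$ along $T=\lambda^k$. By \eqref{OSC} and the Borel--Cantelli lemma, a.s. for large $k$,
$$
\sup_{T\leq t\leq\lambda T}|F_t-\dE F_T|\leq\sqrt2+\bigl(C\sqrt{\lambda-1}+o(1)\bigr)\sqrt\Lambda+(2+\eta)\sqrt{\log\log T}.
$$
Let $\lambda\downarrow1$ and $\eta\downarrow0$. For $d=3,4$, we obtain the almost sure limit. We also obtain that $\limsup F_T^2/\log\log T$ is at most $4$ if $d=1$, and at most $(2+\sqrt2)^2<12$ if $d=2$. Conversely, $W_2$ dominates the distance between the means, so
\begin{equation}\label{MEAN}
\sqrt T\,F_T\geq\Bigl|\int_0^TY_t\,dt\Bigr|=\bigl|\sqrt2\,\sB_T+Y_0-Y_T\bigr|.
\end{equation}
As $Y_T=O(\sqrt{\log T})$ a.s., the law of the iterated logarithm shows that the upper limit is at least $4$.

\emph{Step 5. The limit law for $d=1$.}
Here $Ge_k=e_k/k$. By \eqref{EXP}, $N_T$ is the $\ell^2$ norm of $(\sqrt{T/k}\,\mu_T(\Pi_-e_k))_k$. As in \eqref{TRACE}, its mean squared distance to $(\sqrt{T/k}\,\mu_T(e_k))_k$ is at most $2(\pi^2/6-\Lambda_-)$, which tends to zero. By It\^o's formula and the martingale central limit theorem, the coordinates of the latter sequence converge jointly to independent $\cN(0,2/k^2)$ variables. Their second moments are at most $2/k^2$, so the convergence holds in law in $\ell^2$. We conclude by \eqref{LIN}.
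\end{proof}

\begin{proof}[Proof of Theorem \ref{TA2}]
If $d\geq5$, let $\alpha=d-2$ and $\beta=1/(d-2)$. If $d\leq4$, then $r>2$, and we fix $\beta\in(1/r,1/2)$ and $\alpha\in(2,1/\beta)$. In both cases $\alpha>2$, and
\begin{equation}\label{INT}
R^{-r}\int_{|x|\leq R}V^{-\beta r}d\gamma\asymp\frac{R^{d-2-r}}T\int_{|x|\leq R}V^{1-\beta r}dx\asymp w_r(T).
\end{equation}
Indeed, the last integral has order $R^{d-2}$, $R^d$ or $(TR^{2-d})^{1-\beta r}$ according as $\beta r>1$, $\beta r=1$ or $\beta r<1$. Since $V\geq e^{3R^2/8}$ on $\{|x|\leq R/2\}$, we also have, for each $\eta>0$,
\begin{equation}\label{ABS}
R/\jx\leq C_\eta V(x)^\eta\qquad\text{for }|x|\leq R.
\end{equation}

\emph{Upper bound.}
Take the cubes of level $0$ which meet $\{|x|\leq R\}$. Attach each point $x$ outside their union to the cube containing $Rx/|x|$. This defines a finite partition. We call a cell a boundary cell if it meets the sphere of radius $R$, and an inner cube otherwise. Let $f_0$ be the histogram of $\mu_T$. By \eqref{BERN},
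\begin{equation}\label{MOM}
\dE|\mu_T(Q)/\gamma(Q)-1|^r\leq Cn_Q^{-r/2}\qquad\text{whenever }n_Q\geq c.
\end{equation}

Let $Q$ be an inner cube with center $x$, and let $J\geq0$ be the largest integer with $2^J\leq V(x)^\beta$. By \eqref{NQ} and \eqref{ABS}, each subcube $Q'$ of level $j\leq J$ satisfies $n_{Q'}\geq c2^{\alpha(J-j)}$. Let $f_j$ be the histogram on the subcubes of level $j$. Lemma \ref{LT}(c) and \eqref{MOM} give, for $1\leq j\leq J$,
$$
\dE W_r^r(f_j\gamma|_Q,f_{j-1}\gamma|_Q)\leq C\gamma(Q)\bigl(R^{-1}2^{-j}2^{-\alpha(J-j)/2}\bigr)^r.
$$
Also, $W_r^r(\mu_T|_Q,f_J\gamma|_Q)\leq C(R^{-1}2^{-J})^r\mu_T(Q)$. As $\alpha>2$, the triangle and Minkowski inequalities yield
$$
\dE W_r^r(\mu_T|_Q,f_0\gamma|_Q)\leq C\gamma(Q)R^{-r}V(x)^{-\beta r}.
$$
The same bound holds for $\dE\int_Q|f_0-1|^r\langle y\rangle^{-r}d\gamma(y)$, by \eqref{MOM} with $n_Q\geq cV(x)^{\alpha\beta}$, and by \eqref{ABS}. Summed over the inner cubes, both bounds are $O(w_r(T))$ by \eqref{INT}.

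The boundary cells lie in $O=\{|x|\geq R-\sqrt d/R\}$, and they have $n_Q\geq c$ with $\tau=CR^{-2}$. In each of them, move both $\mu_T$ and $f_0\gamma$ to the center of the original cube. Both measures have expectation $\gamma$. Thus the expected cost, and the contribution of these cells to $\dE\int|f_0-1|^r\jx^{-r}d\gamma$, are at most
$$
C\int_O\bigl(R^{-1}+(|x|-R)_+\bigr)^rd\gamma\leq\frac{CR^{2d-4-r}}T\leq Cw_r(T).
$$
Together with Lemma \ref{LT}(b), this proves $\dE W_r^r(\mu_T,\gamma)\leq Cw_r(T)$.

\emph{Lower bound.}
Let $|x|\leq2R$ and $0<\rho\leq1/R$. The drift of $Y$ is at most $3/\rho$ within distance $2\rho$ of $x$. Hence, once within distance $\rho$ of $x$, the process stays within distance $2\rho$ for a time $\rho^2/10$ with probability at least $c$. Its expected occupation time of this larger ball during $[0,T+1]$ is at most $CT\varphi(x)\rho^d$. By the strong Markov property,
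\begin{equation}\label{HIT}
\dP\Bigl(\inf_{t\leq T}|Y_t-x|\leq\rho\Bigr)\leq CV(x)(R\rho)^{d-2}.
\end{equation}
Fix $K\geq1$, and choose a set $\Sigma$ and a radius $\rho(x)$ as follows:
$$
\begin{array}{lll}
\Sigma=\{K\leq R(|x|-R)\leq K+1\},\ &\rho=1/R&\text{if }d<r+2,\\[2pt]
\Sigma=\{|x|\leq R\},&\rho=e^{-K}R^{-1}V^{-\beta}\ &\text{if }d\geq r+2.
\end{array}
$$
In the second case $d\geq5$. In both cases, the probability in \eqref{HIT} is at most $Ce^{-K}$ on $\Sigma$. Moreover, $\int_\Sigma\rho^rd\gamma\geq c_Kw_r(T)$, by direct computation in the first case and by \eqref{INT} in the second. Apply Markov's inequality to the $\rho^r\gamma$-measure of the set of $x\in\Sigma$ approached within distance $\rho(x)$. With probability at least $1-2Ce^{-K}$,
$$
W_r^r(\mu_T,\gamma)\geq\int\inf_{t\leq T}|Y_t-x|^rd\gamma(x)\geq\frac12\int_\Sigma\rho^rd\gamma\geq\frac{c_K}2w_r(T).
$$
Since $K$ is arbitrary, the proof is complete.
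\end{proof}

\section*{Appendix B\\ Proofs of the main results}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

In this appendix, the constants may depend on the model. We use the following special case of Eberlein's strong invariance principle \cite[Theorem 1]{Eb}. Let $(\zeta_k)$ be martingale differences in $\dR^d$, bounded in $L^a$ for some $a>2$. Suppose that, for a positive definite matrix $\Gamma$,
\begin{equation}\label{EB}
\sup_{l,n}\ \dE\Bigl\|\dE\Bigl[\sum_{k=l+1}^{l+n}\zeta_k\zeta_k^T\Bigm|\cF_l\Bigr]-n\Gamma\Bigr\|<\infty.
\end{equation}
Then an extension of the probability space carries a standard Brownian motion $\sB$ such that $\sum_{k\leq n}\zeta_k=\Gamma^{1/2}\sB_n+O(n^{1/2-c})$ a.s., for some $c>0$.

Let $E_K$ be the event that the supremum in \eqref{NOISE} is at most $K$.

\begin{lem}\label{LS}
Under the assumptions of Theorem \ref{T1}, for each $K$, there are $c>0$ and a standard Brownian motion $\sB$, on an extension of the probability space, such that
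\begin{equation}\label{SIP}
\xi_n=\sB_n/\sqrt n+O(n^{-c})\qquad\text{a.s. on }E_K.
\end{equation}
\end{lem}

\begin{proof}
We have $\widehat\theta_n-\theta=S_{n-1}^{-1}M_n$, where $M_n=\widehat\theta_0-\theta+\sum_{k=1}^n\Phi_{k-1}\veps_k$. It is proved in \cite{BV10} (Theorem 4.1 of the arXiv version) that $\sum_{k\leq n}\pi_k^2=O(\log n)$ a.s. Put $\Psi_n=\sum_{j<n}c_j\veps_{n-j}$. Insert $X_k=x_k+\pi_{k-1}+\veps_k$ into \eqref{MOD} and solve for the inputs. By causality, $\Phi_n-\Psi_n$ is the convolution of $(x_k+\pi_{k-1})_{k\leq n}$ with a geometrically decaying sequence, plus a geometrically decaying initial term. Hence
\begin{equation}\label{REM}
\sum_{k\leq n}|\Phi_k-\Psi_k|^2=O(n^b)\as
\end{equation}
The strong law for martingales then gives $M_n=\sum_{k\leq n}\zeta_k+O(n^{1/2-c})$ a.s., where $\zeta_k=\Psi_{k-1}\veps_k$.

To study $\Psi_k$ and $\zeta_k$, replace $\veps_{k+1}$ by $\sigma$ times an independent random sign whenever $\dE[|\veps_{k+1}|^a|\cF_k]>K$. Nothing changes on $E_K$, and the conditional moments of order $a$ now have a deterministic bound. We may then lower $a$ so that $a\leq4$. The sequence $(\zeta_k)$ is bounded in $L^a$. For $k\geq l$,
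$$
\dE[\Psi_k\Psi_k^T|\cF_l]=\sigma^2\sum_{j<k-l}c_jc_j^T+\dE[\Psi_k|\cF_l]\,\dE[\Psi_k|\cF_l]^T,
$$
which differs from $\sigma^2L$ by $O(e^{-c(k-l)})$ in $L^1$. So \eqref{EB} holds with $\Gamma=\sigma^4L$, and
$$M_n=\sigma^2L^{1/2}\sB_n+O(n^{1/2-c})\qquad\text{a.s. on }E_K.$$

For fixed $i,j$, the variables $\veps_{k-i}\veps_{k-j}-\sigma^21_{\{i=j\}}$, $k>\max(i,j)$, are martingale differences, bounded in $L^{a/2}$ uniformly in $i,j$. Burkholder's inequality and summation with the weights $|c_i||c_j|$ give
$$
\Bigl\|\max_{l\leq n}\Bigl\|\sum_{k<l}\Psi_k\Psi_k^T-l\sigma^2L\Bigr\|\,\Bigr\|_{L^{a/2}}\leq Cn^{2/a}.
$$
By the Borel--Cantelli lemma along powers of two, and by \eqref{REM}, we get $S_{n-1}=n\sigma^2L+O(n^{1-c})$ a.s. on $E_K$. Since $\sB_n=O(\sqrt{n\log n})$ a.s., \eqref{SIP} follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
As $\dP(E_K)\to1$, it suffices to compare $\nu_n$ with an Ornstein--Uhlenbeck occupation measure on each $E_K$. Take $\sB$ from Lemma \ref{LS}. Let $u_t=e^{2t-\mathsf c}$, where $\mathsf c$ is Euler's constant, and $Y_t=\sB_{u_t}/\sqrt{u_t}$. This process has the law considered in Appendix A. Put
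$$Y'_t=\xi_k\quad\text{for }H_{k-1}\leq2t<H_k,\qquad T=H_n/2\sim\tfrac12\log n.$$
Then $\nu_n=T^{-1}\int_0^T\delta_{Y'_t}dt$. On the $k$th interval, $u_t=k+O(1)$, so $\sB_{u_t}-\sB_k=O(\sqrt{\log k})$ a.s. It follows from \eqref{SIP} that
\begin{equation}\label{CLOSE}
|Y'_t-Y_t|=O(e^{-ct})\qquad\text{a.s. on }E_K.
\end{equation}
With $r=2m$, coupling at equal times gives
\begin{equation}\label{TR1}
TW_r^r(\nu_n,\mu_T)=O(1)\qquad\text{a.s. on }E_K.
\end{equation}
This is too weak when the announced order is at most $1/\log n$. We claim that, on $E_K$,
\begin{equation}\label{TR2}
TW_r^r(\nu_n,\mu_T)=O_{\dP}(T^{-c}).
\end{equation}

Let $t_0=\log T$. By \eqref{CLOSE}, moving $Y'_t$ to $Y_t$ for all $t\geq t_0$ costs $O(T^{-c})$. With $\omega=\int_{t_0}^T\delta_{Y_t}dt$, it remains to transport
$$\omega+\int_0^{t_0}\delta_{Y'_t}dt\qquad\text{to}\qquad\omega+\int_0^{t_0}\delta_{Y_t}dt.$$
For large $T$, both paths stay in $[-\rho,\rho)^d$ up to time $t_0$, where $\rho=\log\log T$. Divide this box into equal cubes $Q$ of side $h\asymp T^{-1/(2d)}$. Each has $T\gamma(Q)\geq T^{1/3}$. By \eqref{BERN} with $\tau=1$, with probability tending to one, all of them satisfy $T\mu_T(Q)\geq2t_0$, and hence $\omega(Q)\geq t_0$.

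Let $\omega_Q$ be the normalized restriction of $\omega$ to $Q$. For $t\leq t_0$, join the cube containing $Y'_t$ to the cube containing $Y_t$ by distinct adjacent cubes $Q_1,\dots,Q_J$, with $J\leq C\rho/h$. Consider the plan
$$
\delta_{Y'_t}\otimes\omega_{Q_1}+\sum_{i<J}\omega_{Q_i}\otimes\omega_{Q_{i+1}}+\omega_{Q_J}\otimes\delta_{Y_t}.
$$
Its marginals are $\delta_{Y'_t}+\sum_i\omega_{Q_i}$ and $\delta_{Y_t}+\sum_i\omega_{Q_i}$, and its cost is at most $C\rho h^{r-1}$. Integrating over $t\leq t_0$ uses a mass at most $t_0$ of $\omega$ in each cube. We leave the rest of $\omega$ in place. The total cost is at most $Ct_0\rho h^{r-1}=O(T^{-c})$, which proves \eqref{TR2}.

The statements in law and in probability now follow from Theorems \ref{TA1} and \ref{TA2}, the triangle inequality and \eqref{TR2}. The almost sure statements follow from Theorem \ref{TA1} and \eqref{TR1}. For the lower bounds on the upper limits, note that the law of the iterated logarithm in \eqref{MEAN} remains valid along $T=H_n/2$, because this sequence has bounded gaps. The constants double since $\log n\sim2T$.
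\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Here $L=1$. Suppose first that the reference is deterministic and eventually equal to $u>0$. Tracking is optimal for bounded references \cite{GC}, that is, $\sum_{k\leq n}\pi_k^2=o(n)$ a.s. Hence $S_n/n\to1+u^2$ a.s. In particular, $\max_{k\leq n}X_k^2=o(n)$, which gives Lindeberg's condition for $(M_n)$. The ASCLT for martingales \cite[Appendix A]{BV} shows that $\nu_n$ converges weakly to $\cN(0,1/(1+u^2))$ a.s. By lower semicontinuity,
$$\liminf_{n\to\infty}W_2(\nu_n,\gamma)\geq1-(1+u^2)^{-1/2}=:2\eta(u)>0\as$$
Now set $n_0=0$ and $x_k=1/j$ for $n_{j-1}<k\leq n_j$. Since $\nu_n$ does not depend on the reference after time $n$, we can choose the integers $n_j$ successively so that
$$\dP\bigl(W_2(\nu_{n_j},\gamma)<\eta(1/j)\bigr)\leq2^{-j},\qquad v_{n_j}\leq\eta(1/j)/j.$$
By the Borel--Cantelli lemma, $W_2(\nu_{n_j},\gamma)\geq jv_{n_j}$ for all large $j$, almost surely.
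\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173 (2019).
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, \emph{Adaptive Control}, 2nd ed., Addison-Wesley, 1995.
\bibitem{BCF} B. Bercu, P. C\'enac and G. Fayolle, On the almost sure central limit theorem for vector martingales: convergence of moments and statistical applications, J. Appl. Probab. 46 (2009).
\bibitem{BV10} B. Bercu and V. Vazquez, A new concept of strong controllability via the Schur complement for ARX models in adaptive tracking, Automatica 46 (2010); arXiv:0801.2991.
\bibitem{BV} B. Bercu and V. Vazquez, On the almost sure central limit theorem for ARX processes in adaptive tracking, arXiv:1811.08960.
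\bibitem{BF} P. Berthet and J.-C. Fort, Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution, arXiv:2001.09817.
\bibitem{Bros} G. A. Brosamler, An almost everywhere central limit theorem, Math. Proc. Cambridge Philos. Soc. 104 (1988).
\bibitem{CGPT} E. Caglioti, M. Goldman, F. Pieroni and D. Trevisan, Subadditivity and optimal matching of unbounded samples, preprint, 2024.
\bibitem{CPi} E. Caglioti and F. Pieroni, Random matching in 2D with exponent 2 for Gaussian densities, J. Stat. Phys. 191 (2024).
\bibitem{Ch} F. Cha\^abane, Invariance principles with logarithmic averaging for martingales, Studia Sci. Math. Hungar. 37 (2001).
\bibitem{ChP} J.-F. Chassagneux and G. Pag\`es, A note on the $\mathcal W_2$-convergence rate of the empirical measure of an ergodic $\dR^d$-valued diffusion, arXiv:2502.07704.
\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath, Invariance principles for logarithmic averages, Math. Proc. Cambridge Philos. Soc. 112 (1992).
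\bibitem{Eb} E. Eberlein, On strong invariance principles under dependence assumptions, Ann. Probab. 14 (1986).
\bibitem{GT} M. Goldman and D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, Probab. Math. Phys. 2 (2021).
\bibitem{Goz} N. Gozlan, A characterization of dimension free concentration in terms of transportation inequalities, Ann. Probab. 37 (2009).
\bibitem{GC} L. Guo and H. F. Chen, The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, IEEE Trans. Automat. Control 36 (1991).
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
\bibitem{LP} M. T. Lacey and W. Philipp, A note on the almost sure central limit theorem, Statist. Probab. Lett. 9 (1990).
\bibitem{Led} M. Ledoux, On optimal matching of Gaussian samples, Zap. Nauchn. Sem. POMI 457 (2017).
\bibitem{Loe} G. Loeper, Uniqueness of the solution to the Vlasov--Poisson system with bounded density, J. Math. Pures Appl. 86 (2006).
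\bibitem{McC} R. J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997).
\bibitem{Pey} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018).
\bibitem{Sch} P. Schatte, On strong versions of the central limit theorem, Math. Nachr. 137 (1988).
\bibitem{Tal} M. Talagrand, Scaling and non-standard matching theorems, C. R. Math. Acad. Sci. Paris 356 (2018).
\bibitem{TWZ} D. Trevisan, F.-Y. Wang and J.-X. Zhu, Wasserstein asymptotics for empirical measures of diffusions on four dimensional closed manifolds, arXiv:2410.21981.
\bibitem{Wang} F.-Y. Wang, Wasserstein convergence rate for empirical measures on noncompact manifolds, Stochastic Process. Appl. 144 (2022).
\bibitem{WZ} F.-Y. Wang and J.-X. Zhu, Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds, Ann. Inst. Henri Poincar\'e Probab. Stat. 59 (2023).
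\bibitem{Wu} L. Wu, A deviation inequality for non-reversible Markov processes, Ann. Inst. Henri Poincar\'e Probab. Stat. 36 (2000).
\end{thebibliography}

\end{document}
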